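# Multiple Causes without Null Proxies: An Interaction View

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many causes share an unobserved confounder, their dependence carries information about it. Wang and Blei (2019b) use this information to identify interventions on subsets of the causes, provided some function of the causes does not affect the outcome. Miao et al. (2023) identify the joint intervention on $m$ causes with a $q$-dimensional confounder, provided at most $(m-q)/2$ causes affect the outcome. We show that every cause may affect the outcome, as long as high-order interactions are absent. In a class of factor models that includes linear factor models, Poisson factorization, and nonparametric mixtures, all intervention distributions are identifiable when interactions have order at most $(m-q)/2$. With light-tailed additive noise and a bounded confounder, the order can reach $m-q$. Both bounds are sharp, and for Gaussian noise and a light-tailed scalar confounder our condition is necessary and sufficient. We then prove that the deconfounder recovers these distributions, and extend the results to graphs with further causes and with selection.

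## 1 Introduction

An unobserved confounder distorts the association between causes and an outcome, and collecting more samples does not remove the distortion. Any remedy rests on assumptions about how the data arose.

Take a study of how pollutants affect the risk of asthma. Living conditions influence a child's exposure to each pollutant. They also influence asthma directly, and they are hard to measure. Because the exposures share this confounder, their joint distribution says something about it. This idea underlies the deconfounder of Wang and Blei (2019a).

Shared confounding alone does not identify causal effects (D'Amour, 2019). Wang and Blei (2019b, 2021) obtain identification by adding a *null proxy*: a function of the causes that is complete for the confounder and does not affect the outcome. But every pollutant in the study may be harmful. It may be easier to believe that pollutants act in small groups than that some do not act at all.

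Can a limit on interactions replace the null proxy? How high can the order of interaction be? Does the deconfounder still give the right answer?

We answer these questions for $m$ causes and a $q$-dimensional confounder. The effects may have any shape, and the confounder may modify them arbitrarily.

| Result | Restriction on the outcome | Interventions |
|---|---|---|
| Wang and Blei (2019b) | a complete null proxy | strict subsets |
| Miao et al. (2023) | at most $(m-q)/2$ active causes | all subsets |
| Theorem 1, case (a) | interactions of order at most $(m-q)/2$ | all subsets |
| Theorem 1, case (b) | interactions of order at most $m-q$ | all subsets |

Case (b) covers bounded confounders with light-tailed additive noise. If such a confounder is scalar, the only restriction on the outcome is that the interaction of all $m$ causes vanishes.

**Contributions.** We identify all intervention distributions without null proxies (Theorem 1) and show that both bounds are sharp (Theorem 2). We prove that the deconfounder is correct, without assuming that the factor model is identifiable (Theorem 3). We extend these results to more general graphs (Theorem 4).

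The price is a condition on the causes that is stronger than the completeness used in earlier work. Theorem 2 shows that a price must be paid: under completeness alone, even additive effects are not identifiable.

**Related work.** The theorem of Wang and Blei (2019b) builds on the proxy strategy of Kuroki and Pearl (2014) and Miao et al. (2018). The closest later result is the null treatments theorem of Miao et al. (2023, Theorem 2). It allows the null causes to be unknown, and assumes a complete factor model that is identifiable up to relabeling. Tang et al. (2023) also exploit sparse effects, and Yu et al. (2025) allow many proxies to be invalid. These results all need some variables that do not affect the outcome.

A second line of work lets all causes be active and restricts the model in other ways. Imai and Jiang (2019) and Kong et al. (2022) use parametric outcome models. Saha et al. (2026) treat a categorical confounder through mixture learning. Our outcome model is nonparametric, and the confounder may be continuous.

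Our proofs use several classical ideas. These are the decomposition of Hoeffding (1948), identities of Stein type (Chen, 1975; Hudson, 1978), and the term-by-term elimination behind the Darmois–Skitovich theorem (Kagan et al., 1973). Lemma 6 follows the tradition of Anderson and Rubin (1956), Hu and Schennach (2008), and Allman et al. (2009). Lemma 7 is a variant of the F. and M. Riesz theorem.

## 2 Multiple active causes with shared confounding

The causes $A=(A_1,\dots,A_m)$ are independent given an unobserved confounder $U\in\mathbb R^q$. The outcome $Y$ has parents $A$ and $U$. All variables take values in standard Borel spaces. We write $y$ for a measurable set of outcome values, so $P(y\mid\cdot)$ is a probability.

For $\mathcal C\subseteq[m]=\{1,\dots,m\}$, the target is
$$P(y\mid \mathrm{do}(a_{\mathcal C}))=\int P(y\mid a,u)\,P(da_{-\mathcal C},du). \tag{1}$$
We assume overlap throughout: for each $j$, the laws $P(da_j\mid u)$ have the same null sets. Statements about (1) hold for almost all $a_{\mathcal C}$.

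### 2.1 Causal identification

The first assumption concerns the causes.

**Assumption 1.** There are loadings $\lambda_1,\dots,\lambda_m\in\mathbb R^q$ such that the following hold, with $\theta_j=\lambda_j^\top u$.

1. Any $q$ loadings are linearly independent, $m\ge 2q+1$, and $\mathbb E e^{c|U|}<\infty$ for some $c>0$.
2. For each $j$ there is a vector space $\Psi_j$ of real functions of $a_j$. It has a countable basis, contains $1$, and is a dense subspace of $L^r(P(da_j))$ for all $1\le r<\infty$. There is a linear map $T_j:\Psi_j\to\Psi_j$ with
$$\mathbb E[T_j\psi(A_j)\mid u]=\theta_j\,\mathbb E[\psi(A_j)\mid u]\qquad(\psi\in\Psi_j). \tag{2}$$
3. For each $j$, almost all $u$, and all $n\ge1$, a bounded function $\sigma$ is almost surely constant if
$$\mathbb E[\sigma(A_j)\,(T_j-\theta_j)^n\psi(A_j)\mid u]=0\quad\text{for all }\psi\in\Psi_j.$$

We write $\Lambda$ for the matrix with rows $\lambda_j^\top$. The loadings, the maps $T_j$, and the law of $U$ need not be known.

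Equation (2) is a Stein identity. For standard Gaussian noise, $T_j\psi(a)=a\psi(a)-\psi'(a)$. Assumption 1.3 rules out bounded scores: in a smooth model, $\partial_\theta\log p(a_j\mid\theta)$ solves its equation with $n=2$.

Given Assumption 1.1, the following models satisfy the other two parts (Appendix B).

- **Additive noise.** $A_j=F_j(\lambda_j^\top U+\epsilon_j)$, with $F_j$ an unknown one-to-one map. The noises are independent of each other and of $U$. They have unknown positive densities and moment generating functions that are finite everywhere. Probabilistic PCA is an example.
- **Poisson factorization.** Given $U$, the cause $A_j$ is Poisson with mean $\lambda_j^\top U>0$.
- **Mixtures.** $U\in\{1,\dots,k\}$, and for each $j$ the $k$ laws $P(da_j\mid u)$ are linearly independent. Here $q=1$ and $\lambda_j=1$, whatever the value of $k$.

The second assumption concerns the outcome. Fix a nonempty family $\mathcal H$ of subsets of $[m]$. A function has *type $\mathcal H$* if
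$$g(a,u)=\sum_{I\in\mathcal H}g_I(a_I,u)$$
for some bounded measurable functions $g_I$. It has *order $d$* if this holds with $\mathcal H$ the family of all sets of size $d$.

We need one more definition. Let $V$ be a real random variable, and let $p$ be the density of the absolutely continuous part of its law. Call $V$ *thin* if
$$\int \max\{-\log p(x),0\}\,e^{-c|x|}\,dx=\infty\quad\text{for every }c>0.$$
This holds whenever $V$ avoids a set of positive length. Call $U$ thin if $\gamma^\top U$ is thin for all $\gamma$ in some nonempty open set. Bounded, nonnegative, and discrete confounders are thin. Nondegenerate Gaussian ones are not.

**Assumption 2.** For every $y$, the function $P(y\mid a,u)$ has type $\mathcal H$, and one of the following holds.

- **(a)** $|I\cup J|\le m-q$ for all $I,J\in\mathcal H$.
- **(b)** $|I|\le m-q$ for all $I\in\mathcal H$. The causes follow the additive noise model, and $U$ is thin with $\mathbb E e^{t^\top U}<\infty$ for all $t$.

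Case (a) allows order $d\le(m-q)/2$, and case (b) allows order $d\le m-q$.

The earlier assumptions about null causes give outcomes with a single term. A known set $\mathcal N$ of at least $q$ null causes is case (a) with $\mathcal H=\{[m]\setminus\mathcal N\}$. An unknown set of $d$ active causes gives an outcome of order $d$ with one nonzero term. Assumption 2 lets all $\binom md$ terms be nonzero.

**Theorem 1** (Causal identification without null proxies). *Under Assumptions 1 and 2, the intervention distribution of every $\mathcal C\subseteq[m]$, including $\mathcal C=[m]$, is identifiable. Among models that satisfy Assumption 1, $P(a)$ determines $P(a,u)$ up to a one-to-one relabeling of $u$. The equation*
$$P(y\mid a)=\int h(y,a,u)\,P(du\mid a) \tag{3}$$
*has an almost surely unique solution of type $\mathcal H$, and*
$$P(y\mid\mathrm{do}(a_{\mathcal C}))=\int h(y,a,u)\,P(da_{-\mathcal C},du). \tag{4}$$

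*Proof sketch.* The main step shows that a function of type $\mathcal H$ vanishes if its mean given $A$ is zero. In case (a), any two terms omit $q$ common causes. The Stein identities of those causes let us eliminate one term while keeping the other.

In case (b), two terms may omit no common cause, so we separate them in the frequency domain. An extreme frequency component yields a Fourier transform that decays exponentially along a half-line. Thinness forces that component to vanish. Appendix A gives the full proof. ∎

The proof treats one function of the outcome at a time. So if $\mathbb E[Y\mid a,u]$ has type $\mathcal H$, the same argument identifies $\mathbb E[Y\mid\mathrm{do}(a_{\mathcal C})]$, whatever the rest of the outcome distribution. The terms must be bounded: the linear Gaussian counterexample of D'Amour (2019) has an additive but unbounded mean.

We next show that the conditions are sharp. Given $P(a,u)$, say that *identification fails* if two binary outcome models of type $\mathcal H$ give the same $P(y,a)$ and different $P(y\mid\mathrm{do}(a))$.

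**Theorem 2** (Sharpness). *Let $A=\Lambda U+\epsilon$ satisfy Assumption 1.1. Identification fails in each of the following cases.*

1. *The noise is standard Gaussian and $|I|>m-q$ for some $I\in\mathcal H$. Either $U$ has a density, or $q=1$ and $U$ is not constant.*
2. *The noise is standard Gaussian and $|I\cup J|>m-q$ for some $I,J\in\mathcal H$. Either $U$ is nondegenerate Gaussian, or $q=1$ and $U$ is not thin.*
3. *$A_j=U+\epsilon_j$ with standard logistic noise, $U$ is uniform on $[0,1]$, and $\mathcal H$ consists of the singletons.*

*Proof sketch.* The three pairs of models come from a conditional expectation, a shift of contour, and an integration by parts. Appendix C gives the constructions. ∎

Parts 1 and 2 show that neither bound in Assumption 2 can be raised. They also settle one setting completely. Suppose the noise is Gaussian and $U$ is a nonconstant scalar with an everywhere finite moment generating function.

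- If $U$ is thin, identification holds if and only if $[m]\notin\mathcal H$.
- If $U$ is not thin, it holds if and only if $I\cup J\ne[m]$ for all $I,J\in\mathcal H$.

In part 3, every cause is complete for $U$, and Assumptions 1.1 and 1.2 hold. So Assumption 1.3 cannot be dropped, however large $m$ is.

### 2.2 Causal estimation with the deconfounder

Theorem 1 involves the unknown factor model and an integral equation. The deconfounder handles both by modeling the data.

**The deconfounder algorithm.** We use the population version in Wang and Blei (2019b).

1. Find a factor model $\hat P(d\hat z)\prod_j\hat P(da_j\mid\hat z)$ that reproduces $P(a)$. Its latent variable $\hat Z$ is the substitute confounder.
2. Find an outcome model $\hat P(y\mid a,\hat z)$ such that the two models together reproduce $P(y,a)$.
3. Report
$$\hat P(y\mid\mathrm{do}(a_{\mathcal C}))=\int\hat P(y\mid a,\hat z)\,\hat P(da_{-\mathcal C},d\hat z). \tag{5}$$

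**The correctness of the deconfounder.** A set of causes $A_{\mathcal X}$ is *complete* for $\hat Z$ if, for square-integrable $\phi$, the equation $\hat{\mathbb E}[\phi(\hat Z)\mid A_{\mathcal X}]=0$ implies $\phi(\hat Z)=0$.

**Assumption 3.** The fitted model has two properties.

1. For every $y$, the function $\hat P(y\mid a,\hat z)$ has type $\mathcal H$.
2. For each $j$, some set $\mathcal X_j\subseteq[m]\setminus\{j\}$ of at most $m-q-1$ causes is complete for $\hat Z$.

The fitted factor model may be nonlinear, and it is not assumed to satisfy Assumption 1. The true model satisfies Assumption 3, so a valid fit always exists.

**Theorem 3** (Correctness of the deconfounder). *Under Assumptions 1–3, for every $\mathcal C\subseteq[m]$,*
$$\hat P(y\mid\mathrm{do}(a_{\mathcal C}))=P(y\mid\mathrm{do}(a_{\mathcal C})).$$

*Proof sketch.* Completeness transfers the Stein identities from the true model to the fitted one. They force $\hat Z$ to be a relabeling of the confounder, so the fitted outcome model solves (3). Appendix D gives the full proof. ∎

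Theorem 2 of Wang and Blei (2019b) requires the fitted model to respect a null proxy, and it covers strict subsets of the causes. Theorem 3 needs no null proxy and covers the joint intervention.

## 3 Multiple active causes on general causal graphs

Some causes may not follow a convenient factor model, and the outcome may be recorded only on a selected sample. We now allow both.

**Further variables.** Let $X$ be any observed vector with $X\perp A\mid U$. It may contain further causes and their observed confounders. Its components may be discrete and may affect each other. The parents of $Y$ are $A$, $X$, and $U$.

**Selection.** Let $S\in\{0,1\}$ satisfy $S\perp(A,Y)\mid X,U$ and $P(S=1\mid X,U)>0$. As in Wang and Blei (2019b), we observe the causes without selection. Thus the data are $P(a,x)$ and $P(y,a,x\mid S=1)$.

In Assumptions 2 and 3, the terms now take the form $g_I(a_I,x,u)$. Their dependence on $x$ is unrestricted.

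**Theorem 4** (General causal graphs). *Let Assumptions 1 and 2 hold. Suppose a fitted model obeys the two conditions above with $\hat Z$ in place of $U$, satisfies Assumption 3, and reproduces both observed distributions. Then, after relabeling $\hat Z$,*
$$\hat P(y,a,x,u)=P(y,a,x,u).$$
*Hence the fitted model recovers every intervention distribution given by adjustment for $U$ and components of $X$.*

*Proof sketch.* We treat $(X,Y,S)$ as the outcome. Integrating over $X$ preserves type $\mathcal H$. Appendix D gives the full proof. ∎

For example, suppose the confounder is a bounded scalar. It is then enough that three causes follow the additive noise model and have no three-way interaction. Any number of other causes can be placed in $X$.

## 4 Discussion

Identification under shared confounding does not require null causes. The absence of high-order interactions suffices, and the admissible order depends on the law of the confounder. For Gaussian noise, it is exactly $\lfloor(m-q)/2\rfloor$ with a Gaussian confounder and exactly $m-q$ with a bounded confounder that has a density.

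The results have limits. Interactions are measured on the additive scale, so an outcome that is additive only after a link function is not covered. Factor models outside Assumption 1 still need other arguments, such as proxies. Finally, the theorems concern population distributions and give no rates of estimation.

## Appendix A. Proof of Theorem 1

We use a standard fact about moments.

**(M)** If a random vector $V$ has $\mathbb Ee^{c|V|}<\infty$ for some $c>0$, its moments determine its law. If also $W\in L^r$ with $r>1$, and $\mathbb E[WV^k]=0$ for every multi-index $k$, then $\mathbb E[W\mid V]=0$.

For the second claim, note that $z\mapsto\mathbb E[We^{z^\top V}]$ is analytic on a tube around the imaginary vectors and has zero Taylor series.

The proof rests on two lemmas.

**Lemma 5.** *Let Assumption 1 hold, along with condition (a) or (b) of Assumption 2. If $g$ has type $\mathcal H$ and $\mathbb E[g(A,U)\mid A]=0$, then $g(A,U)=0$ almost surely.*

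**Lemma 6.** *Let Assumption 1 hold. Suppose a factor model $\hat P$ reproduces $P(a)$ and satisfies Assumption 3.2. Then there is a function $\hat U$ of $\hat Z$ such that $(A,\hat U)$ has the law of $(A,U)$, and $\hat Z$ is almost surely a function of $\hat U$.*

**Proof of Theorem 1.** First, under Assumption 1, any set $\mathcal X$ of $q$ causes is complete for $U$. Indeed, if $\mathbb E[\phi(U)\mid A_{\mathcal X}]=0$, then (2) gives
$$0=\mathbb E\Big[\phi(U)\prod_{j\in\mathcal X}(T_j^{k_j}1)(A_j)\Big]=\mathbb E\Big[\phi(U)\prod_{j\in\mathcal X}\theta_j^{k_j}\Big].$$
Since $\theta_{\mathcal X}$ determines $U$, (M) gives $\phi(U)=0$.

Now take a second model that satisfies Assumption 1 with dimension $\hat q$ and has the same $P(a)$. Any $\hat q$ causes are complete for its confounder. Also $\hat q\le m-q-1$, because $q,\hat q\le(m-1)/2$. By Lemma 6, its confounder is a relabeling of $U$. Relabeling does not change the value of (4).

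The function $P(y\mid a,u)$ solves (3). By Lemma 5, any solution of type $\mathcal H$ equals it almost surely. By overlap, $P(da,du)$ and $P(da_{\mathcal C})P(da_{-\mathcal C},du)$ have the same null sets. So (4) follows from (1). ∎

### A.1 Proof of Lemma 5 in case (a)

**Step 1: Decompose $g$.** Let $E_j$ integrate $a_j$ against $P(da_j\mid u)$. For $R\subseteq[m]$, put
$$g^R=\prod_{j\in R}(1-E_j)\prod_{j\notin R}E_j\;g.$$
Then $g=\sum_Rg^R$. Each $g^R$ is bounded, depends only on $(a_R,u)$, and has $E_jg^R=0$ for $j\in R$. It vanishes unless $R$ lies in a member of $\mathcal H$.

Let $\mathcal R$ be the family of sets $R$ for which $g^R$ is not almost surely zero. Suppose $\mathcal R$ is nonempty, and fix a member $R$ of largest size.

Let $\Psi$ be the algebraic tensor product of the $\Psi_j$. Each $T_j$ acts on its own factor, so these maps commute. For $R'\in\mathcal R$ and $\psi\in\Psi$, define
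$$\ell^{R'}_u(\psi)=\mathbb E[g^{R'}(A,u)\,\psi(A)\mid u].$$
Conditional independence and (2) give, for almost all $u$,
$$\ell_u^{R'}(T_i\psi)=\theta_i\,\ell_u^{R'}(\psi)\qquad(i\notin R',\ \psi\in\Psi). \tag{6}$$

**Step 2: Eliminate the other terms.** For each $R'\in\mathcal R\setminus\{R\}$, choose $j=j(R')\in R\setminus R'$. At least $q$ indices lie outside $R\cup R'$, so we can write $\lambda_j=\sum_{i\notin R\cup R'}c_i\lambda_i$. Put
$$L_{R'}=T_j-\sum_{i\notin R\cup R'}c_iT_i.$$
By (6),
$$\ell_u^{R'}(L_{R'}\psi)=0,\qquad \ell_u^{R}(L_{R'}\psi)=\ell_u^R\big((T_j-\theta_j)\psi\big). \tag{7}$$

Let $L$ be the product of all the $L_{R'}$. Since $\mathbb E[g\mid A]=0$, the first identity in (7) gives
$$0=\mathbb E[g(A,U)\,L\psi(A)]=\mathbb E[\ell_U^R(L\psi)].$$
Replace $\psi$ by $\prod_{i\notin R}T_i^{k_i}\psi$. By (6), the square-integrable variable $\ell_U^R(L\psi)$ is orthogonal to every monomial in $\theta_{-R}$. These coordinates determine $U$, so (M) gives $\ell_U^R(L\psi)=0$ almost surely. As $\Psi$ has a countable basis, one null set serves for all $\psi$.

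Put $n=|\mathcal R|$. The product $\prod_{R'}(T_{j(R')}-\theta_{j(R')})$ divides $\prod_{j\in R}(T_j-\theta_j)^n$. So the second identity in (7) gives, for almost all $u$,
$$\mathbb E\Big[g^R(A,u)\prod_{j\in R}\phi_j(A_j)\,\Big|\,u\Big]=0 \tag{8}$$
whenever $\phi_j\in(T_j-\theta_j)^n\Psi_j$ for each $j\in R$.

**Step 3: Use boundedness.** By (2), the functions in $(T_j-\theta_j)^n\Psi_j$ have mean zero given $u$. By Assumption 1.3 and the Hahn–Banach theorem, they are dense in the mean-zero subspace of $L^1(P(da_j\mid u))$.

The left side of (8) is at most $\|g^R\|_\infty\prod_j\|\phi_j\|_1$ in absolute value. So (8) holds for all integrable $\phi_j$ of mean zero. Since $E_jg^R=0$, adding constants to the $\phi_j$ changes nothing. Hence (8) holds for all integrable $\phi_j$, and $g^R=0$ almost surely. This contradicts $R\in\mathcal R$. ∎

### A.2 Proof of Lemma 5 in case (b)

Thinness enters through the following lemma.

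**Lemma 7.** *Let $V$ be thin and let $W$ be a bounded complex random variable. If $|\mathbb E[We^{i\tau V}]|\le Me^{-c\tau}$ for some $M,c>0$ and all $\tau\ge0$, then $\mathbb E[W\mid V]=0$.*

*Proof.* Let $\nu(B)=\mathbb E[W1\{V\in B\}]$. The density $\nu'$ of its absolutely continuous part satisfies $|\nu'|\le\|W\|_\infty\,p$. Define
$$F(z)=\int\frac{\nu(dx)}{x-z},\qquad F_-(z)=-i\int_0^\infty\mathbb E[We^{i\tau V}]\,e^{-i\tau z}\,d\tau.$$
By Fubini's theorem, $F=F_-$ on $\operatorname{Im}z<0$. By hypothesis, $F_-$ is analytic on $\operatorname{Im}z<c$ and bounded on $\operatorname{Im}z\le b$, where $b=c/2$. For $\eta>0$,
$$F(x+i\eta)-F_-(x-i\eta)=2i\int\frac{\eta\,\nu(dx')}{(x'-x)^2+\eta^2}. \tag{9}$$
Consider $D=F-F_-$ on the strip $0<\operatorname{Im}z<b$. By (9) and Fatou's theorem on Poisson integrals, $D$ has boundary values $2\pi i\,\nu'(x)$ almost everywhere on the real line.

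The Cauchy transform $F_0$ of a finite positive measure has nonnegative imaginary part on the upper half-plane, so $1/(F_0+i)$ is bounded there. Since $\nu$ is a linear combination of four such measures, $D$ is a quotient of bounded analytic functions on the strip.

A nonzero function of this kind has a boundary log-modulus that is integrable for harmonic measure (Duren, 1970, Chapter 2, transferred by a conformal map). At the point $ib/2$, harmonic measure has density $1/(2b\cosh(\pi x/b))$ on the real line. Thinness and the bound on $\nu'$ rule out this integrability. Hence $D\equiv0$.

The left side of (9) therefore tends to zero locally uniformly as $\eta\downarrow0$. The right side tends to $2\pi i\,\nu$ as a distribution. So $\nu=0$. ∎

The *spectrum* of a bounded continuous function is the support of its distributional Fourier transform. We normalize so that $e^{i\xi^\top x}$ has spectrum $\{\xi\}$. We use two standard facts.

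**(F1)** If the spectrum is a compact subset of a linear subspace, the function is constant along the orthogonal complement. Indeed, its Fourier transform is a finite sum of transversal derivatives of distributions on the subspace (Hörmander, 1990, Theorem 2.3.5). So along the complement the function is a bounded polynomial.

**(F2)** If $|f|\le M$ and the spectrum lies in $\{|\xi-\xi_0|\le\delta\}$, then $f$ extends to an entire function with
$$|f(x+ix')|\le M\exp(-\xi_0^\top x'+\delta|x'|).$$
This is the Paley–Wiener–Schwartz theorem combined with the Phragmén–Lindelöf principle.

**Step 1: Tilt the noise.** One-to-one maps of individual causes preserve type $\mathcal H$, so assume $A=\Lambda U+\epsilon$. For $t\in\mathbb R^m$, put
$$G(t,u)=\frac{\mathbb E[g(\Lambda u+\epsilon,u)\,e^{t^\top\epsilon}]}{\mathbb E[e^{t^\top\epsilon}]}.$$
Since the noises are independent, the term $g_I$ contributes a bounded function of $(t_I,u)$ that is continuous in $t$. By uniqueness of Laplace transforms, it suffices to show that $G(\cdot,u)\equiv0$ for almost all $u$.

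Choose linear coordinates $t\leftrightarrow(w,s)\in\mathbb R^{m-q}\times\mathbb R^q$ with $s=\Lambda^\top t$. From $\mathbb E[g(A,U)e^{t^\top A}]=0$ we get
$$\mathbb E\big[G(w,s,U)\,e^{s^\top U}\big]=0\quad\text{for all }w,s. \tag{10}$$

For $I\in\mathcal H$, the loadings outside $I$ span $\mathbb R^q$. So $\Lambda^\top$ has a linear right inverse whose values vanish on $I$. In the new coordinates it is $s\mapsto(-C_Is,s)$ for some matrix $C_I$. The term of $G$ indexed by $I$ is invariant under these translations. Its spectrum therefore lies in the subspace
$$W_I=\{(\xi,C_I^\top\xi):\xi\in\mathbb R^{m-q}\}.$$

Let $\Sigma$ be the complement of the union of all open sets that miss the spectrum of $G(\cdot,u)$ for almost all $u$. Then $\Sigma$ is closed and lies in $\bigcup_IW_I$. Countably many of these open sets cover their union, so $\Sigma$ contains the spectrum of $G(\cdot,u)$ for almost all $u$. We must show that $\Sigma$ is empty. Suppose it is not.

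**Step 2: Separate the frequencies.** Let $N(\xi)$ be the number of distinct vectors among the $C_I^\top\xi$. Choose $(\xi_0,\eta_0)\in\Sigma$ to maximize $N(\xi_0)$. Choose matrices $C_k$ among the $C_I$, one for each distinct value $r_k=C_k^\top\xi_0$.

If $(\xi,\eta)\in\Sigma$ and $\xi$ is close to $\xi_0$, the vectors $C_k^\top\xi$ are still distinct. By maximality they include every $C_I^\top\xi$, so $\eta$ is one of them.

Discard each $k$ with $(\xi_0,r_k)\notin\Sigma$, and number the rest $1,\dots,n$. At least one remains. Since $\Sigma$ is closed, for all small $\delta>0$ the set $\Sigma\cap\{|\xi-\xi_0|\le\delta\}$ is covered by the disjoint compact sets
$$\Sigma_k=\{(\xi,C_k^\top\xi):|\xi-\xi_0|\le\delta\},\qquad k=1,\dots,n.$$

In the open set of thin directions, choose $\gamma_0$ such that the numbers $r_k^\top\gamma_0$ are distinct. Renumber so that $r_1^\top\gamma_0$ is the smallest. Choose an open ball $O$ of thin directions around $\gamma_0$, a constant $c>0$, and $\delta$ small enough that
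$$(r_k-r_1)^\top\gamma-\delta\,|(C_k-C_1)\gamma|\ge c\qquad(\gamma\in O,\ k\ge2). \tag{11}$$

**Step 3: Localize.** Convolve $G$ in $w$ with a Schwartz function whose Fourier transform is supported in $\{|\xi-\xi_0|\le\delta\}$ and equals $1$ near $\xi_0$. The result $\tilde G$ is bounded and satisfies (10), by Fubini's theorem. For almost all $u$, its spectrum lies in $\bigcup_k\Sigma_k$.

Next convolve $\tilde G$ in $(w,s)$ with a Schwartz function whose Fourier transform is $1$ near $\Sigma_k$ and $0$ near the other sets. Call the result $G_k$. The $G_k$ are bounded by a constant $M$ that does not depend on $u$. For almost all $u$, they sum to $\tilde G$, and $G_k$ has spectrum in $\Sigma_k$. By (F1),
$$G_k(w,s,u)=\Gamma_k(w+C_ks,u),$$
where $\Gamma_k(\cdot,u)=G_k(\cdot,0,u)$ has spectrum in $\{|\xi-\xi_0|\le\delta\}$.

**Step 4: Remove the extreme component.** Fix $w$ and $\gamma\in O$. For real $z$, apply (10) to $\tilde G$ at the point $(w-zC_1\gamma,\,z\gamma)$:
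$$\sum_{k=1}^n\mathbb E\big[\Gamma_k\big(w+z(C_k-C_1)\gamma,\,U\big)\,e^{z\gamma^\top U}\big]=0.$$
By (F2) and the moment condition on $U$, each term is entire in $z$. So the identity also holds at $z=i\tau$. For $\tau\ge0$, (F2) and (11) give
$$\big|\mathbb E[\Gamma_1(w,U)\,e^{i\tau\gamma^\top U}]\big|\le nMe^{-c\tau}.$$
By Lemma 7, $\mathbb E[\Gamma_1(w,U)\mid\gamma^\top U]=0$.

Thus the entire function $\gamma\mapsto\mathbb E[\Gamma_1(w,U)e^{\gamma^\top U}]$ vanishes on $O$, and hence everywhere. It follows that $\Gamma_1(w,U)=0$ almost surely. Taking rational $w$ and using continuity, $G_1(\cdot,u)\equiv0$ for almost all $u$.

But the Fourier transforms of $G_1$ and $G$ agree on a neighborhood of $(\xi_0,r_1)$ that does not depend on $u$. This contradicts $(\xi_0,r_1)\in\Sigma$. ∎

### A.3 Proof of Lemma 6

**Step 1: Transfer the Stein identities.** Fix $j$. Choose a set $\mathcal N$ of $q$ indices outside $\mathcal X_j\cup\{j\}$, and write $\lambda_j=\sum_{i\in\mathcal N}c_i\lambda_i$. Put
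$$B_j=\sum_{i\in\mathcal N}c_i(T_i1)(A_i),\qquad\hat\theta_j=\hat{\mathbb E}[B_j\mid\hat Z].$$
For $\psi\in\Psi_j$, let $\Delta=T_j\psi(A_j)-\psi(A_j)B_j$. These variables have all moments.

By (2), $\mathbb E[\Delta\mid U]=0$. As $\Delta$ does not involve $A_{\mathcal X_j}$, we get $\mathbb E[\Delta\mid A_{\mathcal X_j}]=0$. This is a property of $P(a)$, so it also holds under $\hat P$. There it reads
$$\hat{\mathbb E}\big[\hat{\mathbb E}[\Delta\mid\hat Z]\,\big|\,A_{\mathcal X_j}\big]=0.$$
Completeness gives $\hat{\mathbb E}[\Delta\mid\hat Z]=0$, that is,
$$\hat{\mathbb E}[T_j\psi(A_j)\mid\hat Z]=\hat\theta_j\,\hat{\mathbb E}[\psi(A_j)\mid\hat Z]. \tag{12}$$

**Step 2: Match the joint laws.** Let $\psi(A)=\prod_j\psi_j(A_j)$ with $\psi_j\in\Psi_j$. For every multi-index $k$, (2) and (12) give
$$\hat{\mathbb E}[\hat\theta^k\psi(A)]=\mathbb E\Big[\prod_jT_j^{k_j}\psi_j(A_j)\Big]=\mathbb E[(\Lambda U)^k\psi(A)].$$
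Take $\psi=1$. By (M), $\hat\theta$ has the law of $\Lambda U$. So $\hat\theta=\Lambda\hat U$ for a function $\hat U$ of $\hat Z$ that has the law of $U$.

For general $\psi$, (M) now gives $\hat{\mathbb E}[\psi(A)\mid\hat U=u]=\mathbb E[\psi(A)\mid U=u]$. By density and Hölder's inequality, such products approximate the indicator of any measurable rectangle in $L^1(P(da))$. Hence $(A,\hat U)$ has the law of $(A,U)$.

**Step 3: Invert the map.** For bounded $\phi$, let $\kappa(u)=\mathbb E[\phi(A_j)\mid u]$. By Step 2,
$$\hat{\mathbb E}[\phi(A_j)-\kappa(\hat U)\mid A_{\mathcal X_j}]=0.$$
Completeness gives $\hat{\mathbb E}[\phi(A_j)\mid\hat Z]=\kappa(\hat U)$. Since the causes are independent given $\hat Z$, it follows that $A\perp\hat Z\mid\hat U$.

So for bounded $f$, the variable $f(\hat Z)-\hat{\mathbb E}[f(\hat Z)\mid\hat U]$ has mean zero given $A_{\mathcal X_1}$. It vanishes by completeness. Taking $f$ to be a Borel embedding into $[0,1]$ shows that $\hat Z$ is almost surely a function of $\hat U$. ∎

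## Appendix B. Examples of Assumption 1

**Additive noise and Poisson factorization.** Assumption 1 is unchanged by one-to-one maps of individual causes, so take $F_j$ to be the identity. For $t>-1$, define
$$\rho_t(a)=e^{ta}/\mathbb E e^{t\epsilon_j}\quad\text{(additive noise)},\qquad\rho_t(a)=(1+t)^a\quad\text{(Poisson)}.$$
In both cases $\rho_t>0$ and $\mathbb E[\rho_t(A_j)\mid u]=e^{t\theta_j}$. The derivative $\pi_k=\partial_t^k\rho_t|_{t=0}$ is a polynomial of degree $k$ with $\mathbb E[\pi_k(A_j)\mid u]=\theta_j^k$.

Let $\Psi_j$ be the polynomials and set $T_j\pi_k=\pi_{k+1}$. Then (2) holds. Since $A_j$ has an exponential moment, (M) and duality give density in every $L^r$. This proves Assumption 1.2.

Let $\sigma$ solve the equation in Assumption 1.3, and put
$$Q(t)=e^{-t\theta_j}\,\mathbb E[\sigma(A_j)\rho_t(A_j)\mid u].$$
This function is real analytic on $(-1,\infty)$ and bounded by $\|\sigma\|_\infty$. By the Leibniz rule,
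$$Q^{(k)}(0)=\mathbb E[\sigma(A_j)\,((T_j-\theta_j)^k1)(A_j)\mid u],$$
which is zero for $k\ge n$. So $Q$ is a polynomial that is bounded on a half-line, hence a constant $c$. Then $\mathbb E[(\sigma(A_j)-c)\rho_t(A_j)\mid u]=0$ for all $t>-1$. Uniqueness of Laplace transforms gives $\sigma=c$ almost surely.

**Mixtures.** Let $\Psi_j$ be the span of the indicators of a countable generating algebra. It is dense in every $L^r$. Define $K:\Psi_j\to\mathbb R^k$ by $K\psi(u)=\mathbb E[\psi(A_j)\mid u]$. Linear independence makes $K$ onto. Choose $\phi_v\in\Psi_j$ with $K\phi_v(u)=1\{u=v\}$, and set
$$T_j\psi=\sum_{v=1}^kv\,K\psi(v)\,\phi_v.$$
Then (2) holds. The map $T_j$ is zero on $\ker K$ and has $T_j\phi_v=v\phi_v$. Therefore
$$(T_j-u)^n\Psi_j=\{\psi\in\Psi_j:K\psi(u)=0\}.$$
A solution $\sigma$ of the equation in Assumption 1.3 is thus uncorrelated, given $u$, with every indicator in the algebra. It is almost surely constant.

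## Appendix C. Proof of Theorem 2

With standard Gaussian noise,
$$P(du\mid a)\propto e^{a^\top\Lambda u-|\Lambda u|^2/2}\,P(du). \tag{13}$$

**Part 1.** Let $V=(\theta_i)_{i\notin I}$, which has fewer than $q$ coordinates. Fix $j\in I$. Under either hypothesis on $U$, the law of $\theta_j$ given $V$ is almost surely nondegenerate. Let $\Phi$ be the normal distribution function, and put
$$\kappa(a_I,v)=\mathbb E[\Phi(\theta_j)\mid A_I=a_I,V=v].$$
Consider the two models $P(Y=1\mid a,u)=\Phi(\theta_j)$ and $P(Y=1\mid a,u)=\kappa(a_I,\theta_{-I})$. Both have type $\mathcal H$.

Since $A_{-I}\perp U\mid A_I,V$, we have $\kappa(A_I,V)=\mathbb E[\Phi(\theta_j)\mid A,V]$. So the models give the same $P(y\mid a)$.

By Bayes' rule, $\partial\kappa/\partial a_j=\operatorname{Cov}(\Phi(\theta_j),\theta_j\mid a_I,v)>0$. Thus $P(Y=1\mid\mathrm{do}(a))$ is constant in the first model and strictly increasing in $a_j$ in the second.

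**Part 2.** Let $p$ be the density of the absolutely continuous part of the law of $U$. Put $\mu(u)=p(u)e^{-|\Lambda u|^2/2}$, which is positive almost everywhere.

We first find a vector $\gamma\ne0$, with $\Lambda\gamma$ supported on $I\cup J$, and a nonzero analytic function $v$. We require that $|v(u)|$ and $|v(u+i\gamma)|$ be bounded by a multiple of $\mu(u)$, and that
$$\int v(u)e^{s^\top u}\,du=e^{is^\top\gamma}\int v(u+i\gamma)e^{s^\top u}\,du\qquad(s\in\mathbb R^q). \tag{14}$$

If $U$ is Gaussian, take $\gamma$ orthogonal to the fewer than $q$ loadings outside $I\cup J$. Take $v(z)=e^{-Kz^\top z}$ with $K$ large.

If $q=1$ and $U$ is not thin, then $I\cup J=[m]$. For some $c>0$, the function $\log\min(1,\mu)$ is integrable against $e^{-c|u|}$. Take $\gamma=\pi/c$. On the strip $0<\operatorname{Im}z<\gamma$, form the Poisson integral with boundary values $\log\min(1,\mu)$ on both edges. It is the real part of an analytic function $f$, and $|e^f|\le1$. Take $v(z)=e^{f(z)-z^2}$, using boundary values on the edges.

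In both cases the bounds hold, and (14) follows from Cauchy's theorem and dominated convergence. Multiplying $v$ by $e^{i\omega^\top z}$ with $\omega$ real preserves these properties. By uniqueness of Fourier transforms, we may therefore assume that $c_0=\int vp/\mu\,du\ne0$.

Write $\Lambda\gamma=\alpha+\beta$, with $\alpha$ supported on $I$ and $\beta$ on $J$. Define the bounded functions
$$g_I=e^{i\alpha^\top a}\,\frac{v(u+i\gamma)}{\mu(u)},\qquad g_J=e^{-i\beta^\top a}\,\frac{v(u)}{\mu(u)}.$$
Set both to zero on a Lebesgue null set that carries the singular part of the law of $U$.

Equations (13) and (14), with $s=\Lambda^\top a$, give $\mathbb E[g_I\mid A]=\mathbb E[g_J\mid A]$. The integrals of $g_I$ and $g_J$ against $P(du)$ are $c_1e^{i\alpha^\top a}$ and $c_0e^{-i\beta^\top a}$, for some constant $c_1$. These differ on an open set, because $c_0\ne0$ and $\alpha+\beta\ne0$.

Take real or imaginary parts, whichever preserves the difference. Multiply both by the same small constant and add $1/2$. This gives the two outcome models.

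**Part 3.** The logistic density $f$ has $f'/f=-\tanh(x/2)$. Let $v(u)=u(1-u)$ and
$$g(a,u)=v'(u)+v(u)\sum_j\tanh\frac{a_j-u}2.$$
This function is bounded and has order one. It satisfies
$$g(a,u)\,p(a\mid u)=\partial_u\{v(u)\,p(a\mid u)\}.$$
Since $v(0)=v(1)=0$, we get $\mathbb E[g\mid A]=0$. But $\int_0^1g(a,u)\,du$ is strictly increasing in each $a_j$. For small $\eta>0$, the models $1/2$ and $1/2+\eta g$ are the required pair.

The proof of Assumption 1.2 in Appendix B uses only $t$ near zero, so it applies to logistic noise. Completeness of each cause then follows as in the proof of Theorem 1. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Lemma 6, $\hat Z=\zeta(\hat U)$ for some function $\zeta$, and $(A,\hat U)$ has the law of $(A,U)$. Put $h(y,a,u)=\hat P(y\mid a,\zeta(u))$. This function has type $\mathcal H$. It solves (3), because the fitted model reproduces $P(y,a)$. The estimate (5) is the right side of (4) for this $h$, so Theorem 1 applies. ∎

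**Proof of Theorem 4.** By Lemma 6, relabel $\hat Z$ so that the two models have the same $P(a,u)$.

For a measurable set $D$, the function $P(X\in D\mid u)$ has type $\mathcal H$. Its mean given $A$ is the observed quantity $P(X\in D\mid A)$. The same holds in the fitted model. By Lemma 5, the models agree on $P(x\mid u)$, and hence on $P(a,x,u)$.

Next, in each model, consider
$$\frac{P(Y\in y,X\in D,S=1\mid a,u)}{P(S=1)}=\int_DP(y\mid a,x,u)\,\frac{P(S=1\mid x,u)}{P(S=1)}\,P(dx\mid u).$$
This function has type $\mathcal H$. Its mean given $A$ is the density of $P(A\in\cdot\,,X\in D,Y\in y\mid S=1)$ with respect to $P(A\in\cdot)$, which is observed. By Lemma 5, the models agree on $P(y,a,x,u\mid S=1)$.

In both models, $P(y\mid a,x,u)=P(y\mid a,x,u,S=1)$. Since the selection probability is positive, the selected and unselected laws of $(A,X,U)$ have the same null sets. So the outcome models agree almost surely, and the joint laws are equal. ∎
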